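# The Sharp Gain from Each Additional Processor in Independent Random Restart Search

Claude

*Autonomous unpublished manuscript*

**Keywords:** multistart methods, parallel speedup, geometric sums, new worse than used distributions.

**AMS Subject Classification:** 65K10, 60E15, 60K05.

## Abstract

We consider independent identical processors running a random restart method. Starts are independent and identically distributed, each falls in the goal bin with probability $\theta=1-q\in(0,1)$, and unsuccessful runs take a positive time with finite mean. We prove that passing from $m$ to $m+1$ processors divides the expected time to reach the goal bin by at least $(1-q^{m+1})/(q-q^{m+1})$. This holds for every $m$, with equality exactly when all unsuccessful runs take the same time. The same inequality holds for the expected time to reach the minimizer itself, once the mean length of the final run, assumed finite, is subtracted. Hu, Shonkwiler and Spruill had obtained approximately exponential speedup for basins made of disjoint paths. For finite models we also find the best lower bounds, in terms of $\theta$, for their acceleration factor.

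## 1. Introduction

A random restart method seeks the global minimum of a function by drawing a starting point at random, running a local algorithm from it, and repeating. Its simplest parallel version consists of $m$ independent copies. This paper determines the least that is gained by adding one more copy.

We build on Hu, Shonkwiler and Spruill (1994), referred to below as HSS. They measure speedup by the expected time until some processor starts in the *goal bin*, the set of points from which the local algorithm reaches a global minimizer. Let $\theta=1-q$ be the probability of this set. When all runs take the same time, which is their *atomic* model, the speedup is

$$A(m)=\frac{1-q^m}{\theta q^{m-1}}=1+q^{-1}+\cdots+q^{-(m-1)}. \tag{1.1}$$

For variable run times they use an approximation due to Shonkwiler and Van Vleck (1994),

$$\text{speedup}\approx s^{m-1}\frac{1-\lambda^m}{1-\lambda}, \tag{1.2}$$

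where $\lambda<1$ is a Perron–Frobenius eigenvalue and $s$ is the acceleration factor. The main result of HSS, their Theorem 3.2, is that $s\ge\lambda^{-1}>1$ when the domain is finite, restarts are uniform and every basin is a single path. They conclude that speedup is approximately exponential for moderate $m$ and $\lambda$ near 1.

We assume only independent, identically distributed runs of finite mean length, and obtain four results. First, the ratio of the speedup to $A(m)$ is nondecreasing in $m$. Each new processor therefore gains at least the factor it would gain in the atomic model, and this factor is best possible. Second, with the run time distributions held fixed, the ratio is also nondecreasing in $\theta$. Both statements have versions for the time to reach the minimizer. Third, in finite models we bound $s$ from below by sharp functions of $\theta$. These stay away from 1 as the basins grow longer, whereas $\lambda^{-1}$ tends to 1. Fourth, the exact exponential base of the speedup is $1/q$, which in general differs from $s$.

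The strongest earlier bound we know of in this generality comes from reliability theory. Brown (1990) showed that geometric sums are *new worse than used* (NWU). For NWU variables, $m$ times the expected minimum of $m$ copies is nonincreasing; see Raaijmakers and Borst (2020, §2). Together these facts give a gain of $(m+1)/m$ per processor, and hence linear speedup. Example 2.1 shows that the NWU property cannot by itself give our bound.

Koole and Righter (2008) proved that full replication is optimal for NWU jobs in a queueing model. Joshi, Soljanin and Wornell (2017, Theorem 3) proved that staggering the starts of replicas cannot lower their expected total work when the tail is log-convex. Restart times generally do not have log-convex tails, and one step of our proof extends their inequality to all NWU distributions. Truchet, Richoux and Codognet (2013) compute speedups for particular run time distributions. Luby, Sinclair and Zuckerman (1993) and Mostovyi, Prokopyev and Shylo (2013) optimize over restart rules and over portfolios of algorithms. Here, as in HSS, the algorithm is fixed and is compared with itself on one processor.

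We now fix the model. Let $0<\theta<1$, and let $E$ be the number of unsuccessful starts, so that $\mathbb P[E=k]=\theta q^k$ for $k\ge0$. Unsuccessful runs take times $R_1,R_2,\ldots$, which are copies of a variable $R>0$ with mean $\mu<\infty$. The successful run takes a time $Y\ge0$ with mean $\nu<\infty$. Because the runs are independent and identically distributed, $E,Y,R_1,R_2,\ldots$ may be taken independent. With $S_k=R_1+\cdots+R_k$ and $S_0=0$, the times to reach the goal bin and the minimizer are

$$T=S_E,\qquad X=T+Y.$$

A superscript $(i)$ refers to the $i$th of the independent processors, and $E_m,T_m,X_m$ denote minima over $m$ processors. The speedups to the goal bin and to the goal are

$$SGB(m)=\frac{\mathbb E[T]}{\mathbb E[T_m]},\qquad SG(m)=\frac{\mathbb E[X]}{\mathbb E[X_m]}.$$

We write $e_m=\mathbb E[E_m]=q^m/(1-q^m)$, so that $A(m)=e_1/e_m$.

These assumptions are in force throughout. Proofs are collected in §5.

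## 2. The Gain from One More Processor

If $R$ and $Y$ are constant, then $\mathbb E[X_m]=\nu+\mu e_m$. In general we define $\kappa_m$ by

$$\mathbb E[X_m]=\nu+\kappa_m e_m. \tag{2.1}$$

Our main theorem says that this coefficient is monotone in both parameters.

**Theorem 2.1.**

*(i) We have $\mu=\kappa_1\ge\kappa_2\ge\kappa_3\ge\cdots$. If $R$ and $Y$ are both almost surely constant, all these inequalities are equalities. Otherwise all are strict.*

*(ii) For fixed $m$ and fixed distributions of $R$ and $Y$, the coefficient $\kappa_m$ is a nonincreasing function of $\theta$.*

Taking $Y=0$ gives $SGB(m)/A(m)=\mu/\kappa_m$. For general $Y$ we have $SG(m)^{-1}-\nu/\mathbb E[X]=\kappa_me_m/\mathbb E[X]$. The theorem therefore covers both measures of speedup.

**Corollary 2.2.** *For all $n>m\ge1$,*

$$\frac{SGB(n)}{SGB(m)}\ \ge\ \frac{A(n)}{A(m)}=q^{-(n-m)}\,\frac{1-q^n}{1-q^m}, \tag{2.2}$$

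*with equality if and only if $R$ is almost surely constant. For a fixed distribution of $R$, the ratio $SGB(m)/A(m)$ is nondecreasing in $\theta$. With $K=\nu/\mathbb E[X]$,*

$$\frac1{SG(n)}-K\ \le\ \frac{A(m)}{A(n)}\left(\frac1{SG(m)}-K\right).$$

The case $m=1$ of (2.2) is elementary, since the processor with the fewest unsuccessful starts needs mean time $\mu e_n$. That argument says nothing for $m\ge2$. The first $m$ processors have then already profited from the variability of $R$, by an amount which depends on its whole distribution.

For example, doubling the number of processors from $m$ to $2m$ always gains a factor of at least $1+q^{-m}$. The NWU bound gives 2, and the trivial inequality $\mathbb P[T>t]\le q$ gives $q^{-m}$. For $\theta=0.01$ and $m=100$ the three factors are $3.73$, $2$ and $2.73$.

Since $A(m)/A(m+1)=1-(1+q+\cdots+q^m)^{-1}$ increases with $q$, inequality (2.2) remains true when $\theta$ is replaced by any positive lower bound for it.

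The next theorem shows that a large speedup on $m$ processors gives no better guarantee for the processors added later. It also describes the behavior for large $m$.

**Theorem 2.3.** *Fix $\theta$.*

*(i) For each $c>1$ there is a sequence of two-point distributions of $R$ along which $SGB(m)/A(m)\to c$, uniformly in $m\ge2$.*

*(ii) For each distribution of $R$, the ratio $SGB(m+1)/SGB(m)$ is nonincreasing in $m$ and tends to $1/q$. Moreover $SGB(m)/A(m)\to\mu/r$, where $r$ is the essential infimum of $R$ and $\mu/0=\infty$.*

**Example 2.1.** Suppose $a=\log(1/q)\le1$, and consider a nonnegative variable with tail $\min(q,e^{-t})$. Like $T$, it has an atom of mass $\theta$ at zero. It is also NWU, because $\max(a,t)$ is subadditive. Its mean is $q(1+a)$, and the minimum of two copies has mean $q^2(a+\frac12)$. The ratio of these is

$$\frac1q\left(1+\frac1{1+2a}\right)<\frac{1+q}{q}=A(2),$$

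since $e^a<1+2a$. So the NWU property and the atom at zero do not imply (2.2), even for $m=1$ and $n=2$.

## 3. Finite Discrete Models

### Basins of Arbitrary Shape

Call the model *finite* if $R$ takes finitely many positive integer values and $\mathbb P[R=1]>0$. This includes every deterministic descent on a finite domain with uniform restart, where each move and each restart takes one step. Descent paths are allowed to merge.

Let $\gamma$ be the positive solution of $q\,\mathbb E[\gamma^R]=1$, and put $\lambda=1/\gamma$. Since $R\ge1$, we have $1<\gamma\le1/q$. A standard renewal computation, recalled in §5, gives

$$\mathbb P[T>n]\sim\frac{\lambda^n}{s},\qquad s=\frac{\gamma-1}{\theta}\,q\,\mathbb E[R\gamma^R]. \tag{3.1}$$

These are the constants in (1.2). Indeed, in the Markov chain description $\mathbb P[T>n]=\hat\alpha'\hat P^n1$, where $\hat P$ and $\hat\alpha$ are the transition matrix and starting vector with the goal bin deleted. The eigenvalue and acceleration factor of HSS are those of the leading Perron–Frobenius term $\lambda^n/s$ of this expression.

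By (1.1) and (2.2), for every $m$,

$$SGB(m)\ \ge\ A(m)\ \ge\ \lambda^{-(m-1)}\frac{1-\lambda^m}{1-\lambda}. \tag{3.2}$$

The right side is what one gets by inserting the HSS bound $s\ge\lambda^{-1}$ into (1.2). It is thus a true lower bound, with no error term and no condition on the shape of the basins. Theorem 2.3(ii) adds that $SGB(m)\sim\mu q^{1-m}/\theta$ as $m\to\infty$. Hence (1.2) has the right exponential order for large $m$ only if $s=1/q$.

The bound on $s$ itself can also be improved.

**Theorem 3.1.** *In every finite model,*

$$s\ \ge\ \frac{\gamma-1}{\log\gamma}\cdot\frac{\log(1/q)}{\theta}\ \ge\ \lambda^{-1}. \tag{3.3}$$

*For given $\theta$, the infimum of $s$ over all finite models is $\theta^{-1}\log(1/q)$.*

### The Multi-step Model

In the multi-step model of HSS there are $N$ states and restart is uniform. The goal bin has $\theta N$ states, and the other basins are disjoint paths of lengths $n(2),\ldots,n(b)$. Thus

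$$q\,\mathbb P[R=j]=\frac1N\,\#\{i\ge2:n(i)\ge j\},\qquad j\ge 1.$$

**Theorem 3.2.** *Let $u>0$ solve $u/(e^u-1)=q$. In the multi-step model,*

$$s>\frac u\theta-1. \tag{3.4}$$

*For each rational $\theta$ the right side is the infimum of $s$ over multi-step models. It is approached when the non-goal basins have a common length tending to infinity.*

As $\theta\to0$, the infima in Theorems 3.1 and 3.2 are $1+\theta/2+O(\theta^2)$ and $1+2\theta/3+O(\theta^2)$.

**Example 3.1.** Take $\theta=1/3$ and a single non-goal basin. If $n(2)=2$, then $\gamma=(\sqrt{13}-1)/2$ and $s=4\sqrt{13}-13$. Table 1 compares the bounds in this case and in the limit of a long basin.

| | HSS bound $\lambda^{-1}$ | Bound (3.3) | Bound (3.4) | $s$ |
|---|---|---|---|---|
| $n(2)=2$ | 1.303 | 1.392 | 1.288 | 1.422 |
| $n(2)\to\infty$ | 1 | 1.216 | 1.288 | 1.288 |

Table 1. Lower bounds for the acceleration factor.

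## 4. Continuous Search Times

For continuously distributed run times, HSS derive lower bounds on speedup that are polynomial in $m$ and valid for large $m$. Corollary 2.2 gives an exponential lower bound for every $m$. Under the usual extreme value hypothesis the exact order can be identified.

**Theorem 4.1.** *If $\mathbb P[R\le t]\sim ct^\alpha$ as $t\downarrow0$, with $c,\alpha>0$, then as $m\to\infty$*

$$SGB(m)\sim\frac{\mu\,(c\theta m)^{1/\alpha}}{\theta\,\Gamma(1+1/\alpha)}\;q^{1-m}.$$

**Example 4.1.** Let $R$ be exponential. Then $\mathbb P[T>t]=qe^{-\theta t/\mu}$ and $SGB(m)=mq^{1-m}$. With $Y=0$,

$$\kappa_m=\mu\,\frac{1+q+\cdots+q^{m-1}}m,$$

which displays both monotonicity properties of Theorem 2.1.

**Example 4.2.** Suppose there are finitely many non-goal basins, with Weibull search times whose smallest shape parameter is $\alpha$. HSS give a lower bound of order $m^{1/\alpha}$. By Theorem 4.1 the true order is $m^{1/\alpha}q^{-m}$.

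## 5. Appendix of Proofs

Write $Q(t)=\mathbb P[T>t]$. Theorem 2.1 rests on three lemmas. The first is Brown's NWU property, whose short proof we include.

**Lemma 5.1.** *For $t,v\ge0$ we have $Q(t+v)\ge Q(t)Q(v)$ and $\mathbb P[T\ge t+v]\ge Q(t)\,\mathbb P[T\ge v]$.*

*Proof.* Let $\tau(t)=\min\{k:S_k>t\}$. Then $T>t$ exactly when $E\ge\tau(t)$, so $Q(t)=\mathbb E[q^{\tau(t)}]$. We have $\tau(t+v)\le\tau(t)+\tau'(v)$, where $\tau'$ is defined from the run times after index $\tau(t)$. The variable $\tau'(v)$ is a copy of $\tau(v)$ independent of $\tau(t)$, and the first inequality follows.

The second inequality is trivial for $v=0$. For $v>0$ it follows from the first by taking left limits in $v$. $\square$

The second lemma says that staggered starts cannot reduce the expected total work. It extends the inequality of Joshi, Soljanin and Wornell, and uses only the NWU property and the finite mean of $T$.

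**Lemma 5.2.** *Let $x_1,\ldots,x_m$ be real numbers, and let $Z=\min_{i\le m}(x_i+T^{(i)})$. Then*

$$\sum_{i=1}^m\mathbb E[(Z-x_i)^+]\ \ge\ m\,\mathbb E[T_m].$$

*Proof.* Equality holds when all the $x_i$ coincide. By induction on the number of distinct values, it suffices to show that the left side does not increase when the largest value is lowered to the second largest.

Let $J$ be the set of indices having the largest value, let $k=|J|<m$, and let $I$ be the set of remaining indices. Treat the common value on $J$ as a variable $y\ge y_0=\max_{i\in I}x_i$. Put

$$U=\min_{i\in I}(x_i+T^{(i)}),\qquad W=\min_{j\in J}T^{(j)}.$$

Then $Z=\min(U,y+W)$, and the total work is

$$C(y)=\sum_{i\in I}(Z-x_i)^++k(Z-y)^+.$$

For each outcome, $C$ is continuous and piecewise linear on $[y_0,\infty)$. It is constant for $y\ge U$. For $y<U$ it equals $mZ-\sum_{i\in I}x_i-ky$. Hence, except at finitely many points,

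$$C'(y)=m\,\mathbf 1\{U\ge y+W\}-k\,\mathbf 1\{U>y\}.$$

By Fubini's theorem, for $y_1\ge y_0$,

$$\mathbb E[C(y_1)]-\mathbb E[C(y_0)]=\int_{y_0}^{y_1}\bigl(m\,\mathbb P[U\ge y+W]-k\,\mathbb P[U>y]\bigr)\,dy. \tag{5.1}$$

For $y\ge y_0$ and $w\ge0$, Lemma 5.1 gives

$$\mathbb P[U\ge y+w]=\prod_{i\in I}\mathbb P[T\ge y-x_i+w]\ \ge\ \mathbb P[U>y]\;\mathbb P[T\ge w]^{m-k}.$$

Integrating against the distribution of $W$, which is independent of $U$, we get

$$\mathbb P[U\ge y+W]\ \ge\ \mathbb P[U>y]\;\mathbb P\Bigl[\min_{i\in I}T^{(i)}\ge\min_{j\in J}T^{(j)}\Bigr].$$

The last event says that some index in $J$ attains the minimum of $T^{(1)},\ldots,T^{(m)}$. If ties are broken at random, the minimizing index is uniformly distributed, so this event has probability at least $k/m$. The integrand in (5.1) is therefore nonnegative. $\square$

The third lemma makes the delays random, and then measures time from an independent delay.

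**Lemma 5.3.** *Let $\xi_0,\ldots,\xi_m$ be independent, identically distributed, nonnegative and integrable, and independent of $T^{(1)},\ldots,T^{(m)}$. Let $Z=\min_{1\le i\le m}(\xi_i+T^{(i)})$. Then*

$$\mathbb E[(Z-\xi_0)^+]\ \ge\ \mathbb E[(Z-\xi_1)^+]\ \ge\ \mathbb E[T_m].$$

*The first inequality is strict unless $\xi_0$ is almost surely constant.*

*Proof.* For the second inequality, apply Lemma 5.2 conditionally on $\xi_1,\ldots,\xi_m$ and use symmetry.

For the first, put $F(t)=\mathbb P[\xi_1\le t]$ and $H(t)=\mathbb P[\xi_1+T^{(1)}>t]$. Then

$$\mathbb E[(Z-\xi_0)^+]=\int_0^\infty\mathbb P[\xi_0\le t<Z]\,dt=\int_0^\infty FH^m\,dt,$$

$$\mathbb E[(Z-\xi_1)^+]=\int_0^\infty\mathbb P[\xi_1\le t<Z]\,dt=\int_0^\infty (H-1+F)H^{m-1}\,dt.$$

The difference is $\int_0^\infty(1-F)(1-H)H^{m-1}\,dt\ge0$. If $\xi_0$ is not constant, then $0<F<1$ on some interval. On that interval $H\ge1-F>0$ and $1-H\ge\theta F>0$, so the difference is positive. $\square$

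**Proof of Theorem 2.1.** Number the processors $0,1,\ldots,m$. Let $X_m$ and $T_m$ be the minima over $1,\ldots,m$, and let $X_{m+1}=\min(X_m,X^{(0)})$. The first index attaining $T_m$ is independent of the $Y^{(i)}$, so

$$\mathbb E[T_m]\ \ge\ \mathbb E[X_m]-\nu. \tag{5.2}$$

For $k\ge0$ put $\xi_{i,k}=Y^{(i)}+S^{(i)}_k$. Let $B_k$ be the event that $E^{(i)}\ge k$ for all $1\le i\le m$. It has probability $q^{mk}$.

Given $B_k$, the variables $E^{(i)}-k$, $1\le i\le m$, are independent copies of $E$, and they are independent of all the run times. So, given $B_k$, the differences $X^{(i)}-\xi_{i,k}$, $1\le i\le m$, are independent copies of $T$. They are independent of $\xi_{0,k},\ldots,\xi_{m,k}$, whose joint distribution is unaffected by the conditioning. Restricting expectations to $B_k$ and applying Lemma 5.3 gives

$$\mathbb E[(X_m-\xi_{j,k})^+]\ \ge\ q^{mk}\,\mathbb E[T_m],\qquad j=0,1,\quad k\ge0. \tag{5.3}$$

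For $j=0$ and $k=1$ the inequality is strict unless $Y+R_1$ is constant. By independence, that happens only if $Y$ and $R$ are both constant.

(i) We have $X_m-X_{m+1}=(X_m-X^{(0)})^+$. On the event $E^{(0)}=k$, which is independent of $X_m$ and $\xi_{0,k}$, we have $X^{(0)}=\xi_{0,k}$. By (5.3) and (5.2),

$$\begin{aligned}\mathbb E[X_m]-\mathbb E[X_{m+1}]&=\sum_{k\ge0}\theta q^k\,\mathbb E[(X_m-\xi_{0,k})^+]\\&\ge\frac{\theta}{1-q^{m+1}}\,\mathbb E[T_m]\ \ge\ \frac{\theta}{1-q^{m+1}}\,(\mathbb E[X_m]-\nu).\end{aligned}$$

Since $1-\theta/(1-q^{m+1})=e_{m+1}/e_m$, this says that

$$\mathbb E[X_{m+1}]-\nu\ \le\ \frac{e_{m+1}}{e_m}\,(\mathbb E[X_m]-\nu).$$

Thus $\kappa_{m+1}\le\kappa_m$, and the inequality is strict unless $R$ and $Y$ are both constant. If they are, then $X_m=\nu+\mu E_m$ and every $\kappa_m$ equals $\mu$. In all cases $\mathbb E[X]=\nu+\mu e_1$, so $\kappa_1=\mu$.

(ii) Let $\sigma_i(t)=\#\{k\ge0:\xi_{i,k}\le t\}$. This count is almost surely finite, and its distribution does not involve $\theta$. Since $X^{(i)}>t$ exactly when $E^{(i)}\ge\sigma_i(t)$,

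$$\mathbb E[X_m]=\int_0^\infty\mathbb E\bigl[q^{\sigma_1(t)+\cdots+\sigma_m(t)}\bigr]\,dt.$$

This is a power series in $q$ with nonnegative coefficients, and it converges for $0<q<1$. Differentiating term by term and using symmetry,

$$q\frac{d}{dq}\mathbb E[X_m]=m\int_0^\infty\mathbb E\bigl[\sigma_1(t)\,\mathbf 1\{X_m>t\}\bigr]\,dt=m\sum_{k\ge0}\mathbb E[(X_m-\xi_{1,k})^+].$$

By (5.3) and (5.2), the right side is at least $m(\mathbb E[X_m]-\nu)/(1-q^m)$. On the other hand, $q\,de_m/dq=m\,e_m/(1-q^m)$. The quotient rule now gives $d\kappa_m/dq\ge0$. $\square$

**Proof of Theorem 2.3.** Take $Y=0$, so that $SGB(m)/A(m)=\mu/\kappa_m$.

(i) Let $R=1+(c-1)/p$ with probability $p$, and $R=1$ otherwise. Then $\mu=c$. Write $T=E+V$, where $V\ge0$, $\mathbb E[V]=(c-1)e_1$ and $\mathbb P[V>0\mid E]\le pE$. Considering which of $V^{(1)},V^{(2)}$ vanish shows that

$$T_2\le E_2+(E^{(1)}+E^{(2)})\,\mathbf 1\{V^{(1)}+V^{(2)}>0\}+V^{(1)}\,\mathbf 1\{V^{(2)}>0\}.$$

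Therefore

$$\mathbb E[T_2]\le e_2+p\,\mathbb E[(E^{(1)}+E^{(2)})^2]+p(c-1)e_1^2.$$

Since $T\ge E$, Theorem 2.1 gives $1\le\kappa_m\le\kappa_2\le1+O(p)$ for all $m\ge2$. Now let $p\to0$.

(ii) By the Cauchy–Schwarz inequality, the sequence $\mathbb E[T_m]=\int_0^\infty Q^m\,dt$ is log-convex. So $\mathbb E[T_m]/\mathbb E[T_{m+1}]$ is nonincreasing, and its limit is $\lim_m\mathbb E[T_m]^{-1/m}=1/\|Q\|_\infty$. As $Q$ is nonincreasing and right continuous, $\|Q\|_\infty=Q(0)=q$.

For the second assertion, let $H(t)=\mathbb P[R+T>t]$, with $R$ independent of $T$. Conditioning on the first start gives $Q=qH$ on $[0,\infty)$. Hence

$$\mathbb E[T_m]=q^m\int_0^\infty H^m\,dt,\qquad\kappa_m=(1-q^m)\int_0^\infty H^m\,dt. \tag{5.4}$$

We have $H(t)=1$ for $t<r$, and $H(t)\le1-\theta\,\mathbb P[R\le t]<1$ for $t>r$. Since $H$ is integrable, dominated convergence gives $\kappa_m\to r$. $\square$

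**Proof of (3.1) and Theorem 3.1.** Let $p(x)=\mathbb E[x^R]$. Then $\mathbb E[x^T]=\theta/(1-qp(x))$, and so

$$\sum_{n\ge0}Q(n)x^n=\frac{1-p(x)}{1-x}\cdot\frac{q}{1-qp(x)}.$$

The first factor is a polynomial. The root $\gamma$ of $1-qp$ is simple. It is the only root of modulus at most $\gamma$, by the triangle inequality and the assumption $\mathbb P[R=1]>0$. Expansion in partial fractions (Feller (1968), §XI.4) gives

$$Q(n)\sim\frac{\theta\,\gamma^{-n}}{(\gamma-1)\,q\gamma p'(\gamma)},$$

which is (3.1).

Define a probability distribution by $\mathbb P^*[R=j]=q\gamma^j\,\mathbb P[R=j]$. Then $s=(\gamma-1)\mathbb E^*[R]/\theta$ and $\mathbb E^*[\gamma^{-R}]=q$. Jensen's inequality gives $\mathbb E^*[R]\ge\log(1/q)/\log\gamma$, which is the first inequality in (3.3). The second follows from $\gamma\le1/q$, because $x\log x/(x-1)$ increases on $(1,\infty)$.

Since $\gamma-1>\log\gamma$, we have $s>\theta^{-1}\log(1/q)$. To approach this value, let $\mathbb P[R=1]=\delta$ and $\mathbb P[R=n]=1-\delta$. As $\delta\to0$, $s$ tends to $n(q^{-1/n}-1)/\theta$. This tends to $\theta^{-1}\log(1/q)$ as $n\to\infty$. $\square$

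**Proof of Theorem 3.2.** For $x>0$ put

$$\beta(x)=\frac{x}{e^x-1}=\frac x2\coth\frac x2-\frac x2.$$

This function decreases from 1 to 0. The inequality $y\coth y\ge1$, together with $(y\coth y)''=2(y\coth y-1)/\sinh^2y$, shows that $\beta$ is convex and that

$$\beta(x)+\frac x2\ge1,\qquad-(\log\beta)'(x)=\frac12+\frac12\coth\frac x2-\frac1x\ge\frac12. \tag{5.5}$$

All sums below run over $2\le i\le b$. In the multi-step model,

$$(x-1)\,q\,p(x)=\frac xN\sum(x^{n(i)}-1).$$

Evaluating this identity and its derivative at $\gamma$, and using (3.1), we recover the formulas of HSS:

$$\sum(\gamma^{n(i)}-1)=N(1-\lambda),\qquad\theta s+1=\frac\gamma N\sum n(i)\gamma^{n(i)}. \tag{5.6}$$

Put $\epsilon=\log\gamma$, $u_i=\epsilon\,n(i)$ and $w_i=(e^{u_i}-1)/(N(1-\lambda))$. The weights $w_i$ are positive and sum to 1. Since $\sum n(i)=qN$,

$$q':=\sum w_i\beta(u_i)=\frac{q\epsilon}{1-\lambda}\in(q,1).$$

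Let $v\in(0,u)$ solve $\beta(v)=q'$. As $\beta$ is convex and decreasing, Jensen's inequality gives $\sum w_iu_i\ge v$. Substituting $xe^x=(e^x-1)(x+\beta(x))$ into (5.6), we obtain

$$\theta(s+1)=\frac{\gamma-1}{\epsilon}\sum w_iu_i+(\gamma-1)q. \tag{5.7}$$

Now $(\gamma-1)/\epsilon>1+\epsilon/2$. Also $(\gamma-1)(1-\lambda)=4\sinh^2(\epsilon/2)\ge\epsilon^2$, so $(\gamma-1)q\ge\epsilon q'=\epsilon\beta(v)$. By (5.7) and the first part of (5.5),

$$\theta(s+1)>v+\epsilon\Bigl(\frac v2+\beta(v)\Bigr)\ge v+\epsilon.$$

By the second part of (5.5),

$$u-v\le2\log\frac{\beta(v)}{\beta(u)}=2\log\frac{\epsilon}{1-e^{-\epsilon}}=\epsilon+2\log\frac{\epsilon/2}{\sinh(\epsilon/2)}\le\epsilon.$$

Hence $\theta(s+1)>u$, which is (3.4).

Finally, fix a rational $\theta$ and the number of basins $b$. Let every $n(i)$ equal $n$, where $n\to\infty$ through values for which $N=(b-1)n/q$ is an integer. Then every $u_i$ equals $v$, and $\epsilon=v/n<u/n\to0$. Thus $q'\to q$ and $v\to u$, and (5.7) gives $\theta(s+1)\to u$. $\square$

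**Proof of Theorem 4.1.** Let $F(t)=\mathbb P[R\le t]$, and let $H$ be as in (5.4). Separating the cases $E=0$ and $E\ge1$ gives

$$\theta F\le1-H\le\theta F+qF^2.$$

So $-\log H(t)\sim c\theta t^\alpha$ as $t\downarrow0$. Given $\eta\in(0,1)$, choose $\delta>0$ such that

$$e^{-(1+\eta)c\theta t^\alpha}\le H(t)\le e^{-(1-\eta)c\theta t^\alpha},\qquad0\le t\le\delta.$$

The integral of $H^m$ over $(\delta,\infty)$ is at most $H(\delta)^{m-1}\,\mathbb E[R+T]$, which is exponentially small in $m$. Integrate the $m$th powers of the two bounds over $[0,\delta]$, and let $m\to\infty$ and then $\eta\to0$. This gives

$$\int_0^\infty H^m\,dt\sim\Gamma(1+1/\alpha)\,(c\theta m)^{-1/\alpha}.$$

The theorem follows from (5.4) and $\mathbb E[T]=\mu q/\theta$. $\square$
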